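# Optimal Switching Control of Epidemic Models over Directed Graphs: What Can and Cannot Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $n$-intertwined Markov model of susceptible-infected-susceptible (SIS) spread when a planner switches among finitely many sets of rational infection and curing rates over a digraph with a fixed edge set. Starting from the fully infected state, the planner minimizes the long-run average of the prevalence plus an intervention cost. Over strongly connected digraphs, the optimal cost and a near-optimal periodic schedule can be computed to any accuracy. With two strongly connected components this fails. For every $\varepsilon\in(0,1/2)$, no algorithm distinguishes optimal cost at most $\varepsilon$ from optimal cost at least $1-\varepsilon$, even with two modes that differ only in their infection rates and costs. With three components and no intervention cost, it is undecidable whether the disease can be eradicated or every schedule leaves average prevalence at least $1-\varepsilon$. A small amount of extra curing removes the obstruction. Over every digraph and for every rational $\eta\in(0,1]$, one can compute a periodic schedule that, with all curing rates raised by $\eta$, costs at most $2\eta$ more than the original optimum.

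## 1. Introduction

When its rates are constant, the $n$-intertwined Markov model [2,3] is well understood. Over a strongly connected digraph, the basic reproduction number decides between a disease-free and an endemic state. Khanafer, Başar and Gharesifard [1] proved this with tools from positive systems, and they carried the analysis to weakly connected digraphs by viewing them as cascades of strongly connected components (SCCs). They proposed time-varying networks and optimal dynamic curing as the next problems.

This paper addresses the design question behind both. A planner can switch at will among several interventions, each with its own rates and cost. Can the best schedule be found, at least approximately? For constant rates, the step from strong to weak connectivity is handled one component at a time. For the design problem, we show that the same step leads from a computable problem to an uncomputable one.

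### Literature review

Optimal static allocations that eradicate the disease can be found by geometric programming [4]. Dynamic problems are surveyed in [5], and dynamic curing of the exact stochastic process is studied in [19]. The closest epidemiological work is that of Ait Rami, Bokharaie, Mason and Wirth [6]. They use the joint Lyapunov exponent as a threshold for the switched SIS model, and they show that periodic switching eradicates the disease when a convex combination of the linearized modes is Hurwitz. They do not consider the optimal long-run cost.

For switched linear systems, it is undecidable whether the joint spectral radius is at most one [7]. A continuous-time counterpart that covers Metzler matrices appeared recently [8]; see also [9] for stabilization by switching. The results in [7,8] concern the exact threshold of a growth rate that can be approximated to any accuracy. In our problem, approximation itself is impossible.

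Inapproximability is known for Markov decision processes without observations [10], where an ergodicity assumption restores approximability [11]. The mechanism here is different. Every SCC is irreducible in every mode, and the difficulty comes from the nonlinear interaction between SCCs. Our use of a small slack to recover computability is similar in spirit to the approximate comparison of distance automata in [12].

Several ingredients of the proofs are borrowed. We encode Diophantine equations with sine functions as in [14,15], use bilinear realizations of Volterra kernels [16], make a signed system positive by Turakainen's device [17], and use randomly shifted nested grids as in [18].

### Statement of Contributions

Throughout, there are finitely many modes, their data are rational, and they share one edge set.

First, we show that over strongly connected digraphs the optimal cost and a near-optimal periodic schedule are computable (Theorem 1).

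Second, we show that over arbitrary digraphs a near-optimal schedule is computable if all curing rates may be raised by an arbitrarily small amount (Theorem 2). This includes dynamic curing over a weakly connected network. The proof compresses any schedule to an explicitly bounded length.

Third, we show that the extra curing cannot be dispensed with. With two SCCs, it is undecidable whether the optimal cost is near zero or at least nearly one (Theorem 3), and no algorithm can design a near-optimal periodic schedule (Corollary 1). The hard instances switch infection rates. We do not know whether they exist when only curing rates are switched.

### Organization

Section 2 fixes notation, and Section 3 states the control problem. Sections 4 and 5 treat strongly and weakly connected digraphs, respectively. Section 6 gives an example in which the optimal prevalence is discontinuous, and Section 7 concludes. The Appendix proves the compression theorem.

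## 2. Mathematical Preliminaries

Vector inequalities $x\preceq y$ are entrywise, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. The Lebesgue measure of $Z\subset\mathbb R$ is $|Z|$, and its upper density is $\limsup_{T\to\infty}|Z\cap[0,T]|/T$. Differential relations hold almost everywhere.

### Matrix Theory

A matrix is Metzler if its off-diagonal entries are nonnegative. If $X(t)$ is bounded, measurable and Metzler, then the transition matrix $\Psi(t,s)$ of $\dot x=X(t)x$ is nonnegative for $t\ge s$. Hence $\dot x\succeq X(t)x$ implies $x(t)\succeq\Psi(t,s)x(s)$, and likewise with both inequalities reversed. A nonnegative matrix satisfies $\|\Psi\|=\|\Psi\mathbf 1\|$.

### Graph Theory

An SCC of a digraph $\mathcal G$ is a maximal strongly connected set of nodes, possibly a single node. An SCC $S'\ne S$ is an *ancestor* of $S$, written $S'\prec S$, if a directed path leads from $S'$ to $S$. A set of SCCs, together with the edges among their nodes, is a *subnetwork*.

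### Computability Theory

We use the Davis–Putnam–Robinson–Matiyasevich theorem [13] in the following form. There is an integer polynomial $U(e,y)$ such that the $e$-th Turing machine halts on the empty input if and only if $U(e,\cdot)$ has an integer zero.

Replace each unknown by a difference of two unknowns. This gives fixed integers $d\ge2$ and $\Delta\ge1$, and a computable sequence $Q_e\in\mathbb Z[x_2,\dots,x_d]$ of polynomials of degree at most $\Delta$, with the following property. If machine $e$ halts, then $Q_e$ has a zero with positive integer coordinates. Otherwise, $Q_e$ has no integer zero.

## 3. The Switched $n$-Intertwined Markov Model

Let $\mathcal G$ have $n$ nodes and $N$ SCCs. Each mode $k\in\{1,\dots,m\}$ consists of:

- a weighted adjacency matrix $A_k$ of $\mathcal G$;
- positive diagonal matrices $B_k$ and $D_k$ of infection and curing rates;
- a cost $c_k\in[0,1]$.

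All these data are rational. Put $W_k=A_k^TB_k$, so that $(W_k)_{ij}>0$ exactly when $(j,i)$ is an edge. Self-loops are permitted.

A *schedule* is a measurable map $\sigma:[0,\infty)\to\{1,\dots,m\}$. A *word* $w$ is such a map on a bounded interval $[0,|w|]$. A periodic schedule is *rational* if it has a rational period and switches finitely many times per period, at rational times. With $P=\operatorname{diag}(p)$, the infection probabilities obey

$$\dot p=(I-P)W_{\sigma(t)}\,p-(D_{\sigma(t)}+\eta I)\,p. \tag{1}$$

Here $\eta\in[0,1]$ is an *extra curing rate*, equal to zero unless stated otherwise. The cube $[0,1]^n$ is invariant.

The running cost is $f=c_{\sigma(t)}+\frac1n\sum_ip_i\in[0,2]$. For $p(0)=\mathbf 1$, define

$$J^\eta(\sigma)=\limsup_{T\to\infty}\frac1T\int_0^Tf\,dt,\qquad J^\eta=\inf_\sigma J^\eta(\sigma).$$

We omit the superscript when $\eta=0$. Since the model is deterministic, feedback cannot improve on $J^\eta$. Let $C^\eta(w)$ be the average of $f$ over a word $w$, again with $p(0)=\mathbf 1$, and let $V_T^\eta=\inf_{|w|=T}C^\eta(w)$.

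### 3.1 Comparison Properties

Fix an integer $K\ge2$ that bounds every row sum of every $W_k$ and every entry of $D_k+I$. Let $\omega\in(0,1]$ be a rational lower bound on the positive entries of the $W_k$, and set

$$\kappa=e^{-3K}\omega^n/n!.$$

Supersolutions and subsolutions are absolutely continuous functions that satisfy (1) with $\succeq$ and $\preceq$, respectively.

**Lemma 1.** *Let $p$ be a supersolution with values in $[0,1]^n$.*

*(i) If $\ell$ is a subsolution and $\ell(t_0)\preceq p(t_0)$, then $\ell(t)\preceq p(t)$ for $t\ge t_0$.*

*(ii) If $p\succeq\tilde p\succeq0$ are both solutions, then $\|p(t)-\tilde p(t)\|\le e^{K(t-t_0)}\|p(t_0)-\tilde p(t_0)\|$ for $t\ge t_0$.*

*(iii) Let $\tilde p\in[0,1]^n$ solve (1) with $\eta+\epsilon$ in place of $\eta$, where $\epsilon\ge0$. If $p(t_0)\succeq\rho\tilde p(t_0)$ with $0<\rho\le1$, then*

$$p(t)\succeq\min\{1,\rho e^{\epsilon(t-t_0)}\}\,\tilde p(t),\qquad t\ge t_0.$$

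*Proof.* The difference $x=p-\ell$ satisfies

$$\dot x\succeq\big[(I-P)W_\sigma-\operatorname{diag}(W_\sigma\ell)-D_\sigma-\eta I\big]x.$$

The matrix is Metzler, which proves (i). For $\ell=\tilde p$ in (ii), equality holds, so $\dot x\preceq W_\sigma x$. For (iii), the factor $\phi=\min\{1,\rho e^{\epsilon(t-t_0)}\}$ satisfies $\phi\le1$ and $\dot\phi\le\epsilon\phi$. Hence $\phi\tilde p$ is a subsolution, and (i) applies. ∎

In particular, solutions increase with the initial state and decrease with $\eta$. They are also dominated by solutions of the linearization $\dot x=(W_\sigma-D_\sigma-\eta I)x$. For an SCC $S$, let $\Psi_S$ be the transition matrix of the $S\times S$ block of $W_\sigma-D_\sigma$.

**Lemma 2.** *Let $p$ solve (1) over a subnetwork with $p(0)=\mathbf 1$. Let $m_S(t)$ be the maximum of $p_j(t)$ over the nodes of $S$ and of its ancestors in that subnetwork. Then $p_i(t)\ge\kappa\,m_S(t)$ for all $i\in S$ and $t\ge0$. Similarly, $x(t)=\Psi_S(t,0)\mathbf 1$ satisfies $x(t)\succeq\kappa\|x(t)\|\mathbf 1$.*

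*Proof.* Let $\mathcal A$ be the zero-one pattern of the $W_k$ on the subnetwork. Then $\dot p\succeq(\omega\mathcal A-2KI)p$. If a path leads from $j$ to $i$, then $(e^{\omega\mathcal A})_{ij}\ge\omega^n/n!$. Thus, for $t\ge1$,

$$p_i(t)\ge e^{-2K}\frac{\omega^n}{n!}\,m_S(t-1)\ge\kappa\,m_S(t),$$

because $m_S(t)\le e^Km_S(t-1)$. The same argument applies to $x$. For $t\le1$, all coordinates of $p$ and $x$ lie in $[e^{-K},e^K]$. ∎

### 3.2 Reduction to a Finite Horizon

**Proposition 1.** *The periodic repetition of a word $w$ has cost at most $C^\eta(w)$, and*

$$J^\eta=\inf_{T>0}V_T^\eta=\lim_{T\to\infty}V^\eta_T.$$

*For integer $T$ and rational $\eta$, one can compute $V_T^\eta$ to any accuracy, together with a word that attains it to that accuracy and has finitely many switching times, all rational.*

*Proof.* At the start of each period we have $p\preceq\mathbf 1$. Lemma 1(i) then gives the first claim, so $J^\eta\le V^\eta_T$ for all $T$. Long initial pieces of a near-optimal schedule give $\limsup_TV_T^\eta\le J^\eta$.

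For the last claim, cut $[0,T]$ into intervals of length $1/j$. On each, rearrange the modes in increasing order and round their durations to multiples of $1/j^2$. This changes the flow across each interval by $O(j^{-2})$. By Gronwall's inequality, the cost changes by $O(1/j)$, with a constant computable from $K$, $m$ and $T$. Only finitely many rounded words exist, and each can be evaluated numerically. ∎

Proposition 1 gives upper bounds on $J$, but no way to tell when they are close. The next result supplies lower bounds.

**Proposition 2.** *For every digraph and every rational $\eta\in(0,1]$, there is a computable integer $T(\eta)$ such that*

$$J^\eta\le V^\eta_{T(\eta)}\le J+\eta.$$

*Moreover, $\ln T(\eta)=O\big(N^3\eta^{-1}\ln\frac{nK}{\eta\omega}\big)$.*

*Proof.* The first inequality is part of Proposition 1. For the second, apply Theorem A.1 in the Appendix to the whole network, with $l=N+1$, $a=0$ and $\epsilon=\eta/(6(N+1))$. Take for $w$ a long initial piece of a near-optimal schedule, and set $T(\eta)=T_{N+1}$. The size estimate follows from (A.1). ∎

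## 4. Optimal Switching over Strongly Connected Graphs

Over a strongly connected digraph, extra curing has a uniformly small effect on the cost of every schedule.

**Theorem 1.** *Suppose that $\mathcal G$ is strongly connected and $n\ge2$. Then, for every schedule $\sigma$ and every $\eta\in[0,1]$,*

$$0\le J(\sigma)-J^\eta(\sigma)\le\frac{\eta}{\omega\kappa}. \tag{2}$$

*Consequently, given any rational $\varepsilon>0$, an algorithm computes $J$ to within $\varepsilon$ and finds a rational periodic schedule with $J(\sigma)\le J+\varepsilon$.*

*Proof.* Let $p\succeq\tilde p$ be the solutions from $\mathbf 1$ with extra curing $0$ and $\eta$. The function $\rho=\max_i\ln(p_i/\tilde p_i)$ is nonnegative and locally Lipschitz, and $\rho(0)=0$.

At a maximizing index $i$, we have $(W_\sigma p)_i/p_i\le(W_\sigma\tilde p)_i/\tilde p_i$. Therefore

$$\dot\rho\le\eta-(e^\rho-1)(W_\sigma\tilde p)_i\le\eta-\omega\kappa(e^\rho-1)\|\tilde p\|\le\eta-\omega\kappa\|p-\tilde p\|.$$

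The middle step uses Lemma 2 and the fact that $i$ has an incoming edge. Integration gives $\int_0^T\|p-\tilde p\|\,dt\le\eta T/(\omega\kappa)$, which proves (2).

Propositions 1 and 2 yield a word $w$ with $C^\eta(w)\le V^\eta_{T(\eta)}+\eta\le J+2\eta$. By (2), its periodic repetition $\sigma$ satisfies

$$J\le J(\sigma)\le C^\eta(w)+\frac\eta{\omega\kappa}\le J+2\eta+\frac{\eta}{\omega\kappa}.$$

It remains to choose $\eta$ small enough and to evaluate $C^\eta(w)$ numerically. ∎

## 5. Optimal Switching over Weakly Connected Graphs

### 5.1 Design with a Small Amount of Extra Curing

Since $J^\eta$ is nonincreasing in $\eta$, the limit $J^{0+}=\lim_{\eta\downarrow0}J^\eta\le J$ exists.

**Theorem 2.** *Let $\mathcal G$ be any digraph.*

*(i) Given a rational $\eta\in(0,1]$, an algorithm finds a rational periodic schedule of period $T(\eta)$ with $J^\eta(\sigma)\le J+2\eta$.*

*(ii) There is a procedure that, given a rational $\varepsilon>0$, halts whenever $J-J^{0+}<\varepsilon$. Whenever it halts, it returns $J$ to within $\varepsilon$.*

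*Proof.* Part (i) follows from Propositions 1 and 2.

For (ii), the numbers $V^0_T$, $T=1,2,\dots$, are upper bounds on $J$ that converge to $J$. The numbers $V^\eta_{T(\eta)}-\eta$, $\eta=1,\frac12,\frac13,\dots$, are lower bounds on $J$ whose lower limit is at least $J^{0+}$. Compute both sequences with increasing accuracy, and stop when an upper bound and a lower bound are certified to differ by less than $\varepsilon$. ∎

### 5.2 Undecidability without Extra Curing

The following is our main negative result.

**Theorem 3.** *Fix a rational $\varepsilon\in(0,1/2)$ and one of two settings:*

*(I) two SCCs, with costs $c_1=0$ and $c_2=1$;*

*(II) three SCCs, with costs $c_1=c_2=0$.*

*There are an integer $n$ and an algorithm that converts each Turing machine into a two-mode system in this setting, over a weakly connected digraph with $n$ nodes and no self-loops. The two modes have the same weighted adjacency matrix, and all curing rates equal one constant. Each infection rate equals $1$ in one mode and $2$ in the other. The system has the following properties.*

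*(a) If the machine halts, then a periodic schedule that uses mode 2 for at most a fraction $\varepsilon$ of the time drives every solution to zero exponentially. Hence $J\le\varepsilon$ in (I), and $J=0$ in (II).*

*(b) If the machine does not halt, then $J\ge1-\varepsilon$.*

The construction has three parts. An upstream *core* is exactly critical in each mode. Switching can make its linearization decay if the machine halts, and cannot otherwise. Downstream *amplifiers* grow rapidly unless the planner keeps switching. A large *output* group becomes infected whenever an amplifier is not small.

In the nonhalting case, the planner can keep the core small only by switching rarely. The amplifiers then have time to turn that small infection into a large one.

We first encode the machine in a function.

**Lemma 3.** *From $e$ one can compute a function $g$ on $[0,\infty)^d$ that is a polynomial in the $\tau_j$ and $\cos2\tau_j$. It has rational coefficients and degree bounded independently of $e$, and it vanishes whenever some $\tau_j=0$. If machine $e$ halts, then $g(\tau^*)<0$ for some $\tau^*$ with positive coordinates. Otherwise,*

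$$g(\tau)\ge\tau_1\cdots\tau_d\quad\text{for all }\tau\succeq0. \tag{3}$$

*Proof.* Let $\tilde Q(\tau)=\tau_1^\Delta Q_e(\tau_2/\tau_1,\dots,\tau_d/\tau_1)$, a homogeneous polynomial. Let $L$ be one plus the sum of the absolute values of its coefficients, and put $\Theta(\tau)=\Delta L(2+\sum_j\tau_j)^{\Delta-1}$. Define

$$\Gamma(\tau)=8(\tau_1-3)^2+\tilde Q(\tau)^2+9\,\Theta(\tau)^2\sum_j\sin^2\tau_j-1,\qquad g=\tau_1\cdots\tau_d\,\Gamma.$$

If $Q_e(x)=0$ for a vector $x$ of positive integers, then $\tau^*=\pi(1,x)$ gives $\Gamma(\tau^*)=8(\pi-3)^2-1<0$.

Suppose instead that $Q_e$ has no integer zero, and that $\Gamma(\tau)<1$. Let $\tau^\circ$ be a nearest point of $\pi\mathbb Z^d$. Since $|\tau_1-3|<1/2$, we have $\tau_1^\circ=\pi$, and hence $|\tilde Q(\tau^\circ)|\ge\pi^\Delta>3$.

The inequalities $|\tau_j-\tau_j^\circ|\le\frac\pi2|\sin\tau_j|$ give $\|\tau-\tau^\circ\|_2<1/\Theta(\tau)$. On the segment between the two points, $\|\nabla\tilde Q\|_2\le\Theta(\tau)$. Thus $|\tilde Q(\tau)|>2$ and $\Gamma(\tau)>3$, a contradiction. So $\Gamma\ge1$. ∎

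We next build the core. Let $u(t)$ be the indicator of mode 2.

**Lemma 4.** *For such a function $g$, one can compute an integer $\gamma\ge1$ and rational $\nu\times\nu$ matrices $M_1,M_2$, with $\nu$ independent of $e$, that have the following properties.*

*(i) All entries of $M_k+\gamma I$ lie in $[\frac{3\gamma}{4\nu},\frac{5\gamma}{4\nu}]$.*

*(ii) Let $\dot x=M_\sigma x$ with $x(0)=\mathbf 1$, and let $z=\mathbf 1^Tx/\nu$. Then $|\dot z|\le\gamma z$, and*

$$\dot z(t)=u(t)\int_{0<s_0<\dots<s_{d-1}<t}e^{-\gamma(t-s_0)}\,g(\tau)\,z(s_0)\prod_{j=0}^{d-1}u(s_j)\,ds. \tag{4}$$

*Here $s_d=t$, and $\tau_j$ is the time spent in mode 1 during $[s_{j-1},s_j]$.*

*(iii) $e^{M_1t}\to\mathbf 1\mathbf 1^T/\nu$ as $t\to\infty$.*

*Proof.* Let $\psi(t)$ list the functions $t^i$, $t^i\cos2t$ and $t^i\sin2t$, up to a fixed degree. Then $\dot\psi=F\psi$ for an integer matrix $F$ with eigenvalues on the imaginary axis. For a large enough degree, there is a rational vector $\xi$ with

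$$g(\tau)=\xi^T\big(\psi(\tau_1)\otimes\dots\otimes\psi(\tau_d)\big).$$

Let $F_j$ act as $F$ on the last factor of the $j$-fold tensor product. Writing $y_0=z$, consider

$$\dot z=u\,\xi^Ty_d,\qquad\dot y_j=(1-u)F_jy_j+u\,y_{j-1}\otimes\psi(0)-\gamma y_j,\quad1\le j\le d. \tag{5}$$

Start from $z=1$ and $y=(y_1,\dots,y_d)=0$. Solving successively for $y_1,\dots,y_d$ gives (4).

Let $\nu$ be the dimension of $(z,y)$, and let $G_1,G_2$ be the matrices of (5) in the two modes, without the terms $-\gamma y_j$. Change variables by $x=X(z,y)$, where the columns of $X$ are $\mathbf 1,\mathbf e_1-\mathbf e_\nu,\dots,\mathbf e_{\nu-1}-\mathbf e_\nu$. Then $z=\mathbf 1^Tx/\nu$, and (5) becomes $\dot x=M_\sigma x$ with

$$M_k=XG_kX^{-1}-\gamma\big(I-\mathbf 1\mathbf 1^T/\nu\big).$$

Choose $\gamma$ so that all entries of $XG_kX^{-1}$ are at most $\gamma/(4\nu)$ in absolute value. This gives (i). In particular, $x$ stays positive, and $|\dot z|\le\gamma z$. In mode 1, $z$ is constant and $y$ decays, which gives (iii). ∎

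We now choose the remaining constants, in this order:

$$\varphi=\varepsilon/5,\qquad h_0=\lceil1/\varphi\rceil,\qquad k_0=\lceil(2d+1)/\varphi\rceil,$$

$$R=6\gamma k_0,\qquad R'=1+(R+1)/\varphi,\qquad\delta=4R',$$

$$C_0=\nu\delta+2\gamma,\qquad C_1=1+C_0(k_0h_0+1).$$

Compute $r_*\ge1$ such that

$$e^{-3\gamma k_0h_0}\sqrt r\ge\frac{C_0}{\varphi}(k_0h_0+\ln r)\quad\text{for all }r\ge r_*. \tag{6}$$

Then compute a positive rational $\theta$ with

$$\theta\le\min\Big\{\frac1{3\delta C_1r_*},\ \frac{e^{-R-R'}}{\delta(3C_1+2)}\Big\},$$

and put $\Omega=\delta/(\varphi\theta)$.

Consider the following auxiliary network, in which every curing rate is $\delta$.

- The core has $\nu$ nodes and weight matrix $W_k^{\rm c}=M_k+\delta I$ in mode $k$.
- The amplifier $b_1$ has a self-loop of weight $\delta+R$ in mode 1 and $\delta-R'$ in mode 2.
- In setting (II) only, a second amplifier $b_2$ has these two weights interchanged.
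- Every core node feeds each amplifier with weight $1$.
- Each amplifier feeds the output node $o$ with weight $\Omega$, and $o$ feeds $b_1$ with weight $1/\Omega$.

The SCCs are the core, $\{b_1,o\}$ and, in (II), $\{b_2\}$. We also write $b_1,b_2,o$ for the states of these nodes.

**Lemma 5.** *Assume (3), and start the auxiliary network from $\mathbf 1$. For every schedule, there is a set $Z$ of upper density at most $2\varphi$ such that every $t\notin Z$ satisfies at least one of the following:*

*(i) $b_1(t)\ge\theta$;*

*(ii) $t\ge h_0$, mode 1 is used for less than one time unit in $[t-h_0,t]$, and, in setting (II), $b_2(t)\ge\theta$.*

*Proof.* **The core.** Take $x$ and $z$ from Lemma 4. By (3) and (4), $\mu=\dot z/z$ lies in $[0,\gamma]$. Define

$$\dot r=C_0-\mu r,\qquad r(0)=1,\qquad\ell=\frac{x}{zr}.$$

Then $\ell$ has mean $1/r$, so $(W^{\rm c}_\sigma\ell)_i\le C_0/r$. Also $\dot\ell=M_\sigma\ell-(C_0/r)\ell$. Hence $\ell$ is a subsolution on the core, and the mean infection probability in the core is at least $1/r$. In particular $r\ge1$, and therefore

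$$-\gamma r\le\dot r\le C_0,\qquad\int_0^T\mu r\,dt\le C_0T. \tag{7}$$

**The amplifiers.** Each amplifier $b$ satisfies $\dot b\ge(1-b)/r-\delta b$. By (7),

$$\tfrac{d}{dt}(br)\ge1-(1+\delta+\gamma)br\ge1-3\delta\,br.$$

It follows that

$$b\ge\frac1{3\delta r}\quad\text{at all times.} \tag{8}$$

Let $\chi(t)\in\{R,-R'\}$ be the current self-loop weight of $b$ minus $\delta$. Keeping only the infection through the self-loop gives

$$\tfrac{d}{dt}(1/b)\le-\chi/b+2\delta. \tag{9}$$

**A partition of time.** Set $t_0=0$, and recursively define

$$r_j=r(t_j),\qquad h_j=h_0+R^{-1}\ln r_j,\qquad t_{j+1}=t_j+k_0h_j.$$

Let $I_j=[t_j,t_{j+1}]$. Then $|I_j|\le k_0h_0+\ln r_j$, and (7) gives $r\le C_1r_j$ on $I_j$. If $r_j<r_*$, then (8) shows that (i) holds throughout $I_j$. We may therefore restrict attention to intervals with $r_j\ge r_*$.

Call an interval *mixed* if each mode is used in it for at least one time unit. Call $I_j$ *active* if it contains $2d+1$ nonoverlapping mixed intervals.

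For an active $I_j$, integrate (4) after dividing by $z(t)$. Restrict $s_0,\dots,s_d$ to the mode-2 parts of the first, third, ..., $(2d+1)$-th mixed intervals, respectively. These parts have measure at least one. Moreover, every $\tau_i\ge1$, so $g(\tau)\ge1$. Since $z(s_0)/z(s_d)\ge e^{-\gamma|I_j|}$, we obtain $\int_{I_j}\mu\ge e^{-2\gamma|I_j|}$. Using $r\ge r_je^{-\gamma|I_j|}$ on $I_j$ and then (6),

$$\int_{I_j}\mu r\,dt\ge r_je^{-3\gamma|I_j|}=e^{-3\gamma k_0h_0}\sqrt{r_j}\ge\frac{C_0}\varphi|I_j|.$$

By (7), the active intervals occupy at most a fraction $\varphi$ of each $[0,t_j]$. Put them in $Z$.

If $I_j$ is not active, put $[t_j,t_j+h_j]$ in $Z$, together with all later $t\in I_j$ for which $[t-h_j,t]$ is mixed. Selecting such times greedily from left to right shows that they are covered by at most $2d$ intervals of length $h_j$. Thus $|Z\cap I_j|\le(2d+1)h_j\le\varphi|I_j|$. Since $|I_j|=O(\ln(2+t_j))$, the set $Z$ has upper density at most $2\varphi$.

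**The remaining times.** Let $t\in I_j\setminus Z$. One mode is used for less than one time unit in $[t-h_j,t]$. If it is mode 2, then for $b=b_1$ and $s\in[t-h_j,t]$,

$$\int_s^t\chi\ge R(t-s)-R-R'.$$

From (8), (9) and $e^{-Rh_j}\le1/r_j$, we get

$$\frac1{b_1(t)}\le e^{R+R'}\Big(3\delta C_1r_je^{-Rh_j}+\frac{2\delta}R\Big)\le\frac1\theta.$$

So (i) holds. If it is mode 1, then (ii) holds, by the same calculation for $b_2$ when that node is present. ∎

*Proof of Theorem 3.* **Removing self-loops and fixing the adjacency matrix.** Let $W_1,W_2$ be the weight matrices of the auxiliary network. They have the same support, and corresponding entries differ by a factor of at most $5/3$. Hence

$$U_1=(2W_1-W_2)/3,\qquad U_2=(2W_2-W_1)/3$$

are positive on that support.

Form two cohorts. Each contains two copies of every node other than $o$. Each also contains at least two copies of $o$, enough that these make up a fraction at least $1-\varphi$ of all nodes.

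For every copy $v$ of node $i$, spread the weight $(U_k)_{ij}$ equally over the edges into $v$ from the copies of $j$ in cohort $k$ other than $v$. In mode $k$, give cohort $k$ infection rate $2$ and the other cohort infection rate $1$.

Since $2U_1+U_2=W_1$ and $U_1+2U_2=W_2$, the solution from $\mathbf 1$ has every copy of $i$ following the auxiliary node $i$. The copies of each auxiliary SCC form one SCC. This network has the required form, and its size does not depend on the machine. It remains to analyze the auxiliary network.

**Proof of (a).** Take $\tau^*$ from Lemma 3 and a large $L\ge1$. One period of the schedule consists of:

1. mode 2 for time $L$;
2. for $j=1,\dots,d$ in turn, mode 1 for time $\tau_j^*$ and then mode 2 for time $1$;
3. mode 1 until the share of mode 2 in the period equals $\varphi$.

There are exactly $d+1$ intervals of mode 2 in the period. Since $g$ vanishes when some $\tau_j=0$, the integrand in (4) is nonzero during the first period only if $s_0,\dots,s_d$ lie in these intervals, one in each. In that case $\tau=\tau^*$.

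Thus $z=1$ until the last of these intervals. During it, $z$ decreases by at least

$$\zeta=|g(\tau^*)|\,e^{-\gamma(d+1+\sum_j\tau_j^*)}>0,$$

which does not depend on $L$. At the start of the third stage, $0\preceq x\preceq\nu\mathbf 1$, and the length of that stage tends to infinity with $L$. By Lemma 4(iii), $x\preceq(1-\zeta/2)\mathbf 1$ at the end of the period if $L$ is large. So the core block of the linearized period map has spectral radius less than one.

Now consider the linearized block $\{b_1,o\}$, with $\chi$ taken for $b_1$. The function $Y=b_1+o/\Omega$ satisfies $\dot Y\le(\chi+1)Y$ on nonnegative solutions. The average of $\chi+1$ over the period is

$$(R+1)(1-\varphi)-(R'-1)\varphi=-(R+1)\varphi<0.$$

The average growth rate of the block $\{b_2\}$ is $R\varphi-R'(1-\varphi)<0$.

The linearized period map is block triangular, so its spectral radius is less than one. The nonlinear solution from $\mathbf 1$ therefore tends to zero exponentially, and by Lemma 1(i) so do all others.

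**Proof of (b).** Fix any schedule. Let $E$ be the set of times at which some amplifier is at least $\theta$. Then $\dot o\ge\Omega\theta(1-o)\mathbb 1_E-\delta$. Since $o(T)\le o(0)$,

$$\int_{E\cap[0,T]}(1-o)\,dt\le\varphi T. \tag{10}$$

In setting (II), Lemma 5 shows that the complement of $E$ has upper density at most $2\varphi$. By (10), the lower limit of the time average of $o$ is at least $1-3\varphi$. The prevalence is at least $o-\varphi$, so $J(\sigma)\ge1-4\varphi$.

In setting (I), consider the times outside $E\cup Z$ at which mode 1 is used. They all satisfy Lemma 5(ii), so they occupy at most one time unit in any interval of length $h_0$. Hence, outside a set of upper density $3\varphi$, either $t\in E$ or $u(t)=1$. By (10), the lower limit of the time average of $o+u$ is at least $1-4\varphi$. Since $f\ge o+u-\varphi$, we obtain $J(\sigma)\ge1-5\varphi=1-\varepsilon$. ∎

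**Corollary 1.** *Consider the two-mode systems in either setting of Theorem 3.*

*(i) For $\beta<1/2$, no algorithm estimates $J$ to within $\beta$.*

*(ii) For $\beta<1$, no algorithm returns a horizon $T\in\mathbb N$ with $V_T^0\le J+\beta$.*

*(iii) For $\beta<1$, no algorithm returns a rational periodic schedule with $J(\sigma)\le J+\beta$.*

*In setting (II), it is also undecidable whether some schedule drives the solution from $\mathbf 1$ to zero.*

*Proof.* We may take $\beta$ rational. For (i), choose $\varepsilon<1/2-\beta$. The estimate would then decide the halting problem. The last statement follows directly from Theorem 3.

For (ii) and (iii), choose $\varepsilon$ with $\varepsilon+\beta<1-\varepsilon$. In (ii), computing $V^0_T$ would decide halting.

For (iii), we show that lower bounds converging to $J(\sigma)$ can be enumerated. Let $\mathcal F$ be the period map of $\sigma$. The iterates $\mathcal F^j(\mathbf 1)$ decrease to a fixed point $p^\star$, and $J(\sigma)$ is the average cost along the periodic solution through $p^\star$.

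Enumerate the rational vectors $\ell\in[0,1]^n$ such that $\mathcal F(\ell)_i>\ell_i$ whenever $\ell_i>0$. Each satisfies $\ell\preceq\mathcal F(\ell)$, and hence $\ell\preceq p^\star$. The average cost over one period from $\ell$ is therefore a lower bound on $J(\sigma)$.

These vectors come arbitrarily close to $p^\star$. Indeed, every node in the support of $p^\star$ has an in-neighbor in that support. For $0<\rho<1$, the function $\rho p^\star(t)$ is then a subsolution, strictly so on the support. Thus $\mathcal F(\rho p^\star)_i>\rho p^\star_i$ there, and the inequalities persist for nearby rational vectors with the same support.

A lower bound exceeding $\varepsilon+\beta$ would therefore be found exactly when the machine does not halt. This is impossible, since the nonhalting machines cannot be enumerated. ∎

**Remark 1.** The hard instances are finely tuned, since their core is exactly critical in both modes. Theorem 2(ii) shows that some degeneracy is unavoidable: approximation can fail only where the optimal cost jumps as a function of the curing rates.

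## 6. An Example

Such a jump already occurs with a three-node core. Take $d=1$, $g(\tau)=\tau$ and $\psi(t)=(1,t)^T$. Then (5) reads

$$\dot z=u\,y'',\qquad\dot y'=uz-\gamma y',\qquad\dot y''=(1-u)y'-\gamma y''.$$

Build the network of setting (II) on this core.

**Proposition 3.** *This system has no intervention cost and satisfies $J\ge1-\varepsilon$, whereas $J^\eta=0$ for every $\eta\in(0,1]$.*

*Proof.* Since (3) holds, the proof of Theorem 3(b) gives the lower bound.

For $\eta>0$, use mode 2 for time $\varphi T$, then mode 1 for time $(1-\varphi)T$, and repeat. By (4), $z=1$ throughout the first period, so $x(T)\preceq3\cdot\mathbf 1$. Extra curing multiplies the linearized period map by $e^{-\eta T}$. Its core block therefore has spectral radius less than one when $T>(\ln3)/\eta$. The other blocks are stable as in the proof of Theorem 3(a). ∎

In this example, an arbitrarily small improvement in curing lowers the best achievable prevalence from nearly one to zero. By (2), this cannot happen over a strongly connected digraph.

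## 7. Conclusion

We have studied long-run optimal switching for the $n$-intertwined Markov model with finitely many rational modes over a fixed edge set. The problem can be solved to any accuracy over strongly connected digraphs. It cannot be solved even approximately over digraphs with two SCCs. Over all digraphs, approximate design becomes possible again when an arbitrarily small amount of extra curing is allowed.

The algorithms given here are exhaustive searches, and we make no claim that they are efficient. It remains open whether extra curing is needed when only curing rates are switched, and whether Theorem 2 extends to modes with different edge sets.

## A. Appendix

We prove the compression theorem used in Proposition 2. A good schedule may keep an SCC at a very low infection level for a very long time, so it cannot simply be cut into short pieces. Instead, we replace such stretches by scaled-down copies, by induction on the number of SCCs. The notation below is independent of Section 5.

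Let $H$ be a subnetwork, $a\in[0,1]$, and $w$ a word. Let $p$ solve (1) over $H$ from $\mathbf 1$, with extra curing $a$. Define $C_H^a(w)$ as the time average of $c_{w(t)}+\frac1n\sum_{i\in H}p_i$.

For every SCC $S$ of $\mathcal G$, put $\lambda_S(w)=|w|^{-1}\ln\|\Psi_S(|w|,0)\|$. Collect these quantities in the vector

$$v_H^a(w)=\big(C_H^a(w),(\lambda_S(w))_S\big)\in[-K,K]^{N+1}.$$

By Lemma 1(i) and submultiplicativity of the norm, $|w|\,v_H^a(w)$ is entrywise subadditive under concatenation of words.

Fix a rational $\epsilon\in(0,1)$, and put $\theta=\epsilon/K$ and $\Lambda=1+(4N+2)K/\epsilon$. Choose integers $q$ and $T_0$, each within a factor of two of the least admissible value, and define $T_l$ recursively:

$$\ln q\ge\frac{N(2+\ln2\Lambda)}\epsilon,\qquad T_0\ge\frac1{\epsilon^2}\ln\frac2{\kappa\theta},\qquad T_l=\Big\lceil\frac{2K(N+2)}\epsilon\Big\rceil q\,T_{l-1}. \tag{A.1}$$

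**Theorem A.1.** *Let $H$ have fewer than $l$ SCCs, and let $a\ge0$ satisfy $a+6l\epsilon\le1$. For every word $w$ with $|w|\ge T_l$, there is a word $\hat w$ of length $T_l$ such that*

$$v_H^{a+6l\epsilon}(\hat w)\preceq v_H^a(w)+6l\epsilon\,\mathbf 1.$$

*Proof.* We use induction on $l$, the case $l=0$ being vacuous. Write $T'=T_{l-1}$. Let $p$ be the solution that defines $C_H^a(w)$, and let $f$ be its running cost. Ancestors are taken within $H$, and $m_S$ is as in Lemma 2.

A *low period* of an SCC $S$ of $H$ is a connected component of $\{t\in[0,|w|]:m_S(t)<\theta\}$. Each low period of $S$ is contained in a low period of every ancestor of $S$.

**Step 1: a nested grid.** Choose $\upsilon$ uniformly in $[0,1)$, and put $b_i=T'q^{i+\upsilon}$ for $0\le i\le i_*$, where $T'q^{i_*}>|w|$. Then choose $\xi$ uniformly in $[0,b_{i_*})$. The grid of level $i$ is $\xi+b_i\mathbb Z$, and its *cells* are the closed intervals between consecutive grid points. Each cell below the top level has a parent cell at the next level.

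Define a set $Z$ as follows. Whenever a low period $I$ contains a grid point of level $i$, put in $Z$ all points of $I$ within distance $\Lambda b_i$ of an endpoint of $I$.

Given $\upsilon$, the probability that $I$ contains such a grid point is at most $\min\{1,|I|/b_i\}$. Summing over the levels and averaging over $\upsilon$, the expected contribution of $I$ to $|Z|$ is at most

$$\frac1{\ln q}\int_0^\infty\min\{|I|,2\Lambda b\}\min\Big\{1,\frac{|I|}b\Big\}\frac{db}b=\frac{2+\ln2\Lambda}{\ln q}\,|I|.$$

The low periods have total length at most $N|w|$. We can therefore fix a grid for which $|Z|\le\epsilon|w|$.

For a cell $B$, let $U(B)$ be the set of SCCs that have a low period containing $B$. This set is closed under taking ancestors. Call $B$ *covered* if $U(B)\ne\emptyset$. Subcells of covered cells are covered, and no top-level cell is covered.

Hence $[0,|w|]$ is divided into *pieces* of three kinds:

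- maximal covered cells;
- uncovered cells of level $0$;
- at most two end fragments, each shorter than $qT'$.

Write $w_B$ for the restriction of $w$ to a piece $B$.

**Step 2: restarting on a cell.** Let $B=[t,t+b]$ be a piece that is a cell, and let $H_B=H\setminus U(B)$. We claim that

$$C_{H_B}^{a+\epsilon}(w_B)\le\frac1b\int_Bf+\frac{|Z\cap B|}b+\epsilon. \tag{A.2}$$

Let $\tilde p$ solve (1) over $H_B$ with extra curing $a+\epsilon$ and $\tilde p(t)=\mathbf 1$. The restriction of $p$ to $H_B$ is a supersolution for extra curing $a$.

For $S\in H_B$, let $t_S$ be the first time in $B$ at which $m_S\ge\theta$. Then $[t,t_S)\subset Z$, because if this interval is nonempty, it is the final part of a low period containing the grid point $t$.

Let $t_S^*$ be the largest $t_{S'}$ over $S'=S$ and the ancestors $S'\in H_B$ of $S$. Then $m_S(t_S^*)\ge\theta$, so Lemma 2 gives $p\succeq\kappa\theta\tilde p$ on $S$ at time $t_S^*$.

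We now proceed through the SCCs in topological order, applying Lemma 1(iii) to $S$ together with its ancestors in $H_B$. This shows that $p\succeq\kappa\theta\tilde p$ holds on $S$ from time $t^*_S$ onward.

The inequality thus holds on all of $H_B$ from a time $t^*\le t+|Z\cap B|$ onward. By Lemma 1(iii) again, $p\succeq\tilde p$ after a further time $\epsilon^{-1}\ln\frac1{\kappa\theta}\le\epsilon b$. This proves (A.2).

**Step 3: scaled-down runs.** For a maximal covered cell $B$, the subnetwork $H_B$ has fewer than $l-1$ SCCs. The induction hypothesis gives a word $\hat w_B$ of length $T'$ with

$$v_{H_B}^{a+\epsilon+6(l-1)\epsilon}(\hat w_B)\preceq v_{H_B}^{a+\epsilon}(w_B)+6(l-1)\epsilon\,\mathbf 1. \tag{A.3}$$

A *run* is a maximal sequence $B_1,B_2,\dots$ of consecutive covered cells with the same uncovered parent. It has at most $q$ cells, which we write as $B_j=[t_j,t_j+b]$. Its *miniature* is the concatenation of the words $\hat w_{B_j}$.

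Let $\hat p$ be the solution over $H$ under the miniature, started from $\mathbf 1$, with extra curing $a+6l\epsilon$. We will show that

$$B_j\not\subset Z\quad\Longrightarrow\quad\hat p_i\le e^{-2KT'}\text{ on }U(B_j)\text{ at the start of }\hat w_{B_j}. \tag{A.4}$$

Call $S\in U(B_j)$ *fresh at $j$* if neither $S$ nor any of its ancestors has a low period that contains both $B_j$ and the left endpoint of the parent cell. Ancestors of a fresh SCC are fresh.

Number the SCCs by $\iota(S)\in\{1,\dots,N\}$ in topological order. Define the following quantities.

- $x_S(j)=\frac1{T'}\ln\max_{i\in S}\hat p_i$, evaluated at the start of $\hat w_{B_j}$.
- $y_S(j)=\frac1b\ln m_S(t_j)$.
- For $S\in U(B_j)$, $e_S(j)=(t_j-s)/b$, where $s$ is the left endpoint of the low period of $S$ containing $B_j$.

We prove by induction on $j$ that every $S$ that is fresh at $j$ satisfies

$$x_S(j)\le y_S(j)+4K\iota(S)-\epsilon\,e_S(j). \tag{A.5}$$

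Suppose first that $j=1$, or that $S$ is not fresh at $j-1$. Then the low period of $S$ does not contain the cell of the same level preceding $B_j$. For $j>1$, it would otherwise make $S$ fresh at $j-1$. For $j=1$, freshness means that $B_1$ is not the first child of its parent, so the preceding cell is uncovered.

Thus $e_S(j)\le1$. Since $m_S(s)=\theta$ and $m_S$ decays at exponential rate at most $K$, we have $y_S(j)\ge-K-\epsilon$. The right side of (A.5) is then nonnegative, while $x_S(j)\le0$.

Now suppose that $S$ is fresh at both $j$ and $j+1$, so that $e_S(j+1)=e_S(j)+1$. On $B_j$, we have $(W_{w(t)}p)_i\le K\theta=\epsilon$ for $i\in S$. Comparison with the linear block of $S$, together with Lemma 2 and $\ln(1/\kappa)\le\epsilon b$, gives

$$y_S(j+1)\ge y_S(j)+\lambda_S(w_{B_j})-a-2\epsilon. \tag{A.6}$$

For the miniature, bound $\hat p$ by the linearization. Separate the contribution that starts in $S$ from the contribution that starts in its ancestors. Since $\ln2\le\epsilon T'$,

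$$x_S(j+1)\le\epsilon+\max\Big\{x_S(j)+\lambda_S(\hat w_{B_j})-a-6l\epsilon,\ \ K+\max_{S'\prec S}x_{S'}(j)\Big\}.$$

For the first term in the maximum, (A.3), (A.5) and (A.6) bound the right side by

$$y_S(j+1)+4K\iota(S)-\epsilon\,e_S(j)-3\epsilon.$$

For the second term, apply (A.5) to $S'$ and use

$$y_{S'}(j)\le y_S(j)\le y_S(j+1)+K,\qquad e_{S'}(j)\ge e_S(j),\qquad\iota(S')\le\iota(S)-1.$$

The resulting bound is $y_S(j+1)+4K\iota(S)-\epsilon\,e_S(j)-2K+\epsilon$. Both bounds imply (A.5) at $j+1$.

To deduce (A.4), let $S\in U(B_j)$. If $S$ is not fresh, then some low period contains $B_j$ and the left endpoint of the parent. The parent is uncovered, so this period ends within it. The definition of $Z$ at the level of the parent then gives $B_j\subset Z$. If $e_S(j)<\Lambda-1$, the definition at the level of $B_j$ also gives $B_j\subset Z$.

Hence, if $B_j\not\subset Z$, then (A.5) applies and yields $x_S(j)\le4KN-\epsilon(\Lambda-1)=-2K$. This proves (A.4).

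**Step 4: the cost of a miniature.** Suppose that $B_j\not\subset Z$. During $\hat w_{B_j}$, compare $\hat p$ with the solution that starts at $0$ on $U(B_j)$ and at $1$ on $H_{B_j}$. That solution remains zero on $U(B_j)$. By (A.4) and Lemma 1(i)–(ii), $\hat p$ exceeds it by at most $e^{-KT'}\le\epsilon$.

Combining this with (A.3), (A.2) and monotonicity in the curing rate, the average cost of $\hat p$ during $\hat w_{B_j}$ is at most

$$\frac1b\int_{B_j}f+\frac{2|Z\cap B_j|}b+6(l-1)\epsilon+2\epsilon. \tag{A.7}$$

The same bound holds when $B_j\subset Z$, because the running cost never exceeds $2$.

**Step 5: assembly.** Form a finite list of words $w_\alpha$, consisting of the miniatures of all runs and the unchanged words $w_B$ of all other pieces. Each has length at most $qT'$. Give $w_\alpha$ the weight $\pi_\alpha$ equal to the fraction of $[0,|w|]$ that it replaces.

Use (A.7) for the runs, (A.2) for the uncovered cells, and the bound $2$ for the end fragments. Since $|Z|\le\epsilon|w|$ and $4qT'\le\epsilon|w|$,

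$$\sum_\alpha\pi_\alpha C_H^{a+6l\epsilon}(w_\alpha)\le C_H^a(w)+6(l-1)\epsilon+5\epsilon.$$

For the growth rates, there are at most $2|w|/T'$ pieces. Applying the second part of Lemma 2 at the start of each piece gives

$$\sum_B|B|\,\lambda_S(w_B)\le|w|\lambda_S(w)+\frac{2|w|}{T'}\ln\frac1\kappa\le|w|\big(\lambda_S(w)+2\epsilon\big).$$

Together with (A.3) and subadditivity, these estimates yield

$$\sum_\alpha\pi_\alpha\,v_H^{a+6l\epsilon}(w_\alpha)\preceq v_H^a(w)+(6l-1)\epsilon\,\mathbf 1.$$

By Carathéodory's theorem, we may assume that at most $N+2$ of the weights are nonzero. Concatenate $\lfloor\pi_\alpha T_l/|w_\alpha|\rfloor$ copies of each $w_\alpha$, and pad with an arbitrary mode to obtain a word $\hat w$ of length $T_l$.

The padding has length at most $(N+2)qT'$. By subadditivity, the rounding and padding add at most $2K(N+2)qT'/T_l\le\epsilon$ to each coordinate. This completes the induction. ∎
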